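\documentclass[11pt, letterpaper]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{xspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\algname}[1]{{\small\textsf{#1}}\xspace}
\newcommand{\alg}{\algname{QC-SGD}}
\newcommand{\dpalg}{\algname{DP-QC-SGD}}
\newcommand{\sgd}{\algname{SGD}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\gf}{\nabla f_\xi}
\newcommand{\sdp}{\sigma_{\mathrm{DP}}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sqn}[1]{\norm{#1}^2}
\newcommand{\br}[1]{\left(#1\right)}
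\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}

\title{On the Convergence of SGD with Quantile Clipping:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quantile clipping chooses the clipping threshold of Stochastic Gradient Descent (\sgd) from the distribution of the gradient norm. Shulgin and Richt\'arik proved a convergence bound for the resulting method (\alg) on smooth non-convex problems with heavy-tailed noise. Their argument needs three separate estimates: one for the threshold, one for the deviation from a rescaled gradient, and one for the rescaling factor. We replace all three by a single inequality, obtained by adding the length that clipping keeps to the length that it removes. The theorem then follows from one descent step, under the same assumptions and with the same step sizes and constants. The inequality also shows that the clipping bias is bounded independently of the gradient. This gives a guarantee for the private variant \dpalg, whose original statement needs a correction.
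\end{abstract}

\section{Introduction}

Gradient clipping limits how far one sample can move the iterate of Stochastic Gradient Descent (\sgd). It is used to stabilize neural network training \citep{pascanu2013}, to cope with heavy-tailed noise \citep{zhang2020}, and to bound sensitivity in differentially private learning \citep{abadi2016}. In each case a threshold has to be chosen. A low threshold biases the update \citep{koloskova2023}, while a high one lets more noise through.

\paragraph{Adaptive clipping.}
\citet{andrew2021} proposed to let the threshold track a quantile of the update norms in private Federated Learning. \citet{merad2024} studied \sgd with a quantile threshold (\alg) as a Markov chain, and proved the basic estimates for its gradient estimator. From these estimates, \citet[Theorem~1]{shulgin2024} derived a finite-time stationarity bound for non-convex objectives, which is the subject of this paper. Chapter~4 of the dissertation of \citet{shulgin2026} returns to the method, and the abstract of the dissertation reports rates that are optimal up to logarithmic factors.\footnote{We did not have access to the proofs in that chapter. Our comparison of proofs and the correction in Section~\ref{sec:dp} refer to arXiv:2412.19916.}

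The analysis of \citet{shulgin2024} treats the size of the threshold and the clipping error as two problems, and solves them with different tools. We observe that they are two parts of one quantity. When a sample is clipped, the threshold and the length removed add up to the norm of the sample. Averaging this identity bounds both parts at once (Lemma~\ref{lem:key}), and the convergence theorem follows directly (Theorem~\ref{thm:main}). The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:main}, and it uses only the triangle, Cauchy--Schwarz, H\"older and Young inequalities. The other results of the paper are consequences of the same lemma and play no part in that proof.

\section{Problem and Assumptions}

The setting is that of \citet{shulgin2024}. We look for an approximate stationary point of
\[
    f(x) \eqdef \EE_{\xi \sim \mathcal{D}}\left[f_\xi(x)\right], \qquad x \in \RR^d,
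\]
under the following two conditions.

\begin{assumption}[Stochastic gradient] \label{ass:noise}
There are $q \in (1,2]$ and $\sigma_q \geq 0$ such that, at every $x \in \RR^d$,
\[
    \EE\left[\gf(x)\right] = \nabla f(x), \qquad \EE\norm{\gf(x) - \nabla f(x)}^q \leq \sigma_q^q.
\]
\end{assumption}

\begin{assumption}[Function] \label{ass:smooth}
There are $f^{\inf} \in \RR$ and $L > 0$ such that the differentiable function $f$ satisfies
\[
    f^{\inf} \leq f(x+u) \leq f(x) + \inner{\nabla f(x)}{u} + \frac{L}{2}\sqn{u} \qquad \text{for all } x, u \in \RR^d.
\]
\end{assumption}

\section{Stochastic Gradient Descent with Quantile Clipping}

Fix a level $p \in (0,1)$ and put $h \eqdef 1-p$. The threshold $\tau(x) \geq 0$ is a measurable function of $x$ with
\begin{equation} \label{eq:quantile}
    \Prob\br{\norm{\gf(x)} \leq \tau(x)} = p,
\end{equation}
so that a sample is clipped with probability $h$. With independent samples $\xi^t \sim \mathcal{D}$, \alg iterates
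\begin{equation} \label{eq:alg}
    x^{t+1} = x^t - \gamma_t g_{\xi^t}(x^t), \qquad
    g_\xi(x) \eqdef \min\left\{1, \frac{\tau(x)}{\norm{\gf(x)}}\right\} \gf(x),
\end{equation}
where $g_\xi(x) = 0$ if $\gf(x) = 0$. The point $x^0$ and the step sizes $\gamma_t$ are deterministic. We write $F^0 \eqdef f(x^0) - f^{\inf}$ and $\Gamma_T \eqdef \sum_{t=0}^{T-1} \gamma_t$.

\subsection{Preliminaries}

The quantile condition \eqref{eq:quantile} enters the analysis only through the next lemma.

\begin{lemma} \label{lem:key}
Under Assumption~\ref{ass:noise}, for every $x \in \RR^d$,
\begin{equation} \label{eq:key}
    \tau(x) + \frac{1}{h}\, \EE\norm{\gf(x) - g_\xi(x)} \leq \norm{\nabla f(x)} + \sigma_q h^{-1/q}.
\end{equation}
\end{lemma}

The left-hand side is exactly the mean of $\norm{\gf(x)}$ given that the sample is clipped. Its two terms are nonnegative, so each of them is at most the right-hand side. The first term controls the length of the step, and the second controls the error due to clipping.

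This combination is familiar from other settings. It is the expression of \citet{rockafellar2000} for the conditional value-at-risk of $\norm{\gf(x)}$. \citet{amin2019} balance a threshold against the excess over it in a similar way when bounding user contributions for privacy. To estimate it, we apply H\"older's inequality on the clipping event, a step that we take from \citet[Lemma~2]{merad2024}.

\subsection{Convergence analysis}

Substituting Lemma~\ref{lem:key} into the standard descent argument for \sgd \citep{ghadimi2013} gives the main theorem.

\begin{theorem}[General case; \citealp{shulgin2024}] \label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:smooth} hold, let $\beta, c \in (0,1)$ satisfy $\beta + c \leq 2p$, and let
\begin{equation} \label{eq:step}
    0 < \gamma_t \leq \frac{2p - \beta - c}{2L}.
\end{equation}
Then, for every $T \geq 1$, method \eqref{eq:alg} obeys
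\begin{equation} \label{eq:main}
    \frac{c}{\Gamma_T} \sum_{t=0}^{T-1} \gamma_t \EE\sqn{\nabla f(x^t)}
    \leq \frac{2F^0}{\Gamma_T}
    + \frac{\sigma_q^2}{\Gamma_T} \sum_{t=0}^{T-1} \gamma_t h^{-2/q} \br{2L\gamma_t + \beta^{-1}h^2}.
\end{equation}
\end{theorem}

\paragraph{Time-varying parameters and atoms.}
The proof treats one iteration at a time. It therefore applies to any deterministic schedule of levels, with $p_t$ and $h_t = 1 - p_t$ in place of $p$ and $h$ in \eqref{eq:step} and \eqref{eq:main}. For a finite data set, equation \eqref{eq:quantile} may have no solution. All our upper bounds remain valid when $\tau(x)$ is a quantile in the usual weaker sense (Appendix~\ref{app:atoms}).

\paragraph{A sharper noise term.}
The proof bounds the norm of a clipped gradient by the threshold. If we also use that clipping never lengthens a sample, the usual truncated-moment estimate \citep{zhang2020} saves a factor of $h$.

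\begin{corollary}[Sharper bound] \label{cor:sharp}
Theorem~\ref{thm:main} remains true with $2L\gamma_t h$ in place of $2L\gamma_t$ in \eqref{eq:main}. In particular, for $h = \frac12 T^{-q/(3q-2)}$ and $\gamma_t \equiv h/(2L)$,
\begin{equation} \label{eq:rate}
    \frac{1}{T} \sum_{t=0}^{T-1} \EE\sqn{\nabla f(x^t)} \leq \br{32 L F^0 + 20 \sigma_q^2} T^{-\frac{2(q-1)}{3q-2}}.
\end{equation}
\end{corollary}

For $q = 2$ the rate is $T^{-1/2}$, whereas tuning \eqref{eq:main} gives $T^{-1/3}$. The exponent in \eqref{eq:rate} matches the lower bound of \citet{zhang2020}. In view of \citet{shulgin2026}, we claim no priority for it. We include it to show that the short argument also reaches this rate.

\subsection{Comparison to the earlier proof}

\citet{shulgin2024}, following \citet{merad2024}, work with the mean clipping factor $\overline{\alpha}(x) \eqdef \EE \min\{1, \tau(x)/\norm{\gf(x)}\}$. Their proof rests on three facts:
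\begin{enumerate}
    \item $\tau(x) \leq \norm{\nabla f(x)} + \sigma_q h^{-1/q}$. This is proved by comparing $\tau(x)$ with a quantile of the noise norm and applying Markov's inequality.
    \item $\norm{\EE g_\xi(x) - \overline{\alpha}(x) \nabla f(x)} \leq \sigma_q h^{1-1/q}$. This is proved by writing the difference as a covariance, reducing the covariance to an expectation over the clipping event, and applying H\"older's inequality.
    \item $\overline{\alpha}(x) \geq p$. This removes the state-dependent coefficient from the resulting recursion.
\end{enumerate}
The algebra behind the second fact can be condensed, but that still leaves three separate estimates. Our proof uses one. We compare each clipped sample with the same sample before clipping, so neither $\overline{\alpha}(x)$ nor the covariance appears. The first fact needs no argument of its own, since it is \eqref{eq:key} with a term dropped. This disposes of the quantile comparison and of Markov's inequality. The final use of Young's inequality and the summation over $t$ are common to both proofs.

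\subsection{Bias due to clipping}

Keeping both terms of \eqref{eq:key} makes the gradient norm cancel. The result bounds the ordinary bias, with no rescaling by $\overline{\alpha}(x)$, uniformly in $x$.

\begin{corollary}[Uniform bias] \label{cor:bias}
Under Assumption~\ref{ass:noise}, for every $x \in \RR^d$,
\begin{equation} \label{eq:bias}
    \norm{\EE g_\xi(x) - \nabla f(x)} \leq \frac{\sigma_q h^{1-1/q}}{p}.
\end{equation}
\end{corollary}

A two-point distribution of the kind used by \citet{koloskova2023} and \citet{shulgin2024} shows that \eqref{eq:bias} is sharp as $h \to 0$, including its constant.

\begin{example}
Let $f_\xi(x) = \frac12 (x + \xi)^2$ on $\RR$, where $\xi = 1$ with probability $h$ and $\xi = 0$ otherwise. Assumption~\ref{ass:noise} holds with $\sigma_q^q = hp^q + ph^q$. At $x = 0$ the threshold $\tau(0) = 0$ satisfies \eqref{eq:quantile}, so $g_\xi(0) = 0$ and the bias equals $h$. The right-hand side of \eqref{eq:bias} equals $h \br{1 + (h/p)^{q-1}}^{1/q}$.
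\end{example}

\section{Differentially Private Extension} \label{sec:dp}

The method \dpalg of \citet{shulgin2024} averages $B$ clipped samples and adds Gaussian noise:
\begin{equation} \label{eq:dp_alg}
    x^{t+1} = x^t - \gamma_t \Biggl(\frac{1}{B} \sum_{j=1}^B g_{\xi_j^t}(x^t) + z^t\Biggr), \qquad
    z^t \sim \mathcal{N}\br{0, \tau(x^t)^2 \sdp^2 \mathbf{I}}.
\end{equation}
Given the past, the samples $\xi_j^t \sim \mathcal{D}$ and the noise $z^t$ are independent. We study only the convergence of this iteration and make no claim about its privacy. By Corollary~\ref{cor:bias}, the standard argument for \sgd with bounded bias \citep{ajalloeian2020} applies.

\begin{theorem}[\dpalg] \label{thm:dp}
Let Assumptions~\ref{ass:noise} and~\ref{ass:smooth} hold, let $\kappa \in (0,1)$, and put $\fS_d \eqdef 1/B + d\sdp^2$. If
\begin{equation} \label{eq:dp_step}
    0 < \gamma_t \leq \min\left\{\frac{1}{L}, \frac{1-\kappa}{2L\fS_d}\right\},
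\end{equation}
then, for every $T \geq 1$, method \eqref{eq:dp_alg} obeys
\begin{equation} \label{eq:dp}
    \frac{\kappa}{\Gamma_T} \sum_{t=0}^{T-1} \gamma_t \EE\sqn{\nabla f(x^t)}
    \leq \frac{2F^0}{\Gamma_T}
    + \frac{\sigma_q^2}{\Gamma_T} \sum_{t=0}^{T-1} \gamma_t h^{-2/q} \br{2L\gamma_t \fS_d + \frac{h^2}{p^2}}.
\end{equation}
\end{theorem}

This differs from Theorem~2 of \citet{shulgin2024}. With $\fS \eqdef 1/B + \sdp^2$, $\beta, c \in (0,1)$ and $2L\gamma_t\fS \leq p - \beta/2 - c$, that theorem asserts
\begin{equation} \label{eq:dp_printed}
    \frac{c}{\Gamma_T} \sum_{t=0}^{T-1} \gamma_t \EE\sqn{\nabla f(x^t)}
    \leq \frac{F^0}{\Gamma_T}
    + \frac{\sigma_q^2}{\Gamma_T} \sum_{t=0}^{T-1} \gamma_t h^{-2/q} \br{2L\gamma_t \fS + \frac{h^2}{2\beta}}.
\end{equation}
Its proof drops the cross terms between the clipped samples, which are not centered, and omits the factor $d$ from $\EE\sqn{z^t}$. Neither issue affects Theorem~\ref{thm:main}, but each leads to a counterexample to \eqref{eq:dp_printed}.

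\begin{example}
Let $f_\xi(x) = \frac12 \sqn{x} + \xi x_1$ with $\xi \sim \mathcal{N}(0,1)$, so that $q = 2$, $L = \sigma_2 = 1$ and $f^{\inf} = 0$. Take $p = 0.9$, $\beta = 0.2$, $c = 0.7$, $B = 25$ and $\sdp = 0.1$.\footnote{The original paper also bounds $\sdp$ from below in terms of the privacy parameters $(\epsilon, \delta)$. That condition holds here for large enough $\epsilon$. The second failure occurs for every fixed $\sdp > 0$ and every admissible step size once $d$ is large.} Then $\fS = 0.05$, the step size $\gamma_t \equiv 1$ is admissible, and the last term of \eqref{eq:dp_printed} equals $1.25$.

For $d = T = 1$ and $x^0 = 3$, inequality \eqref{eq:dp_printed} reads $6.3 \leq 4.5 + 1.25$, which is false.

For $T = 2$ and $x^0 = 0$, its right-hand side is $1.25$. Its left-hand side is at least $0.35\, \EE\sqn{z^0} = 0.0035\, d\, \tau(0)^2$. Since $\tau(0) > 0$ does not depend on $d$, the inequality fails for large $d$.
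\end{example}

Theorem~\ref{thm:dp} implies that the original statement becomes true after three changes: replace $\fS$ by $\fS_d$, require also $\gamma_t \leq 1/L$, and replace $F^0$ by $2F^0$. We verify this in Appendix~\ref{app:dp}.

\section{Conclusion and Future Directions}

The convergence theorem for \alg follows from a single bound on the mean norm of the samples that get clipped. The same bound gives a sharper noise term, a uniform estimate of the bias, and a corrected guarantee for \dpalg.

Like the original analysis, ours assumes that the population quantile is known at every iterate. The method of \citet{andrew2021} only tracks it, using noisy counts from earlier rounds. Its clipping probability is then random, and controlling that probability along the trajectory is a natural next step.

\appendix

\part*{Appendix}

\section{Basic and Auxiliary Facts}

We use Young's inequality in two forms. For real $u, v$ and $\beta > 0$,
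\begin{equation} \label{eq:young}
    2uv \leq \beta u^2 + \beta^{-1} v^2, \qquad (u+v)^2 \leq 2u^2 + 2v^2.
\end{equation}
For a random variable $Y \geq 0$ and an event $A$ with indicator $\II_A$, H\"older's inequality gives
\begin{equation} \label{eq:holder}
    \EE\left[Y \II_A\right] \leq \br{\EE Y^q}^{1/q} \Prob(A)^{1-1/q}.
\end{equation}

\section{Proofs}

When the point $x$ is fixed, we abbreviate
\[
    G \eqdef \gf(x), \qquad g \eqdef g_\xi(x), \qquad \tau \eqdef \tau(x), \qquad
    a \eqdef \norm{\nabla f(x)}, \qquad s \eqdef \sigma_q h^{-1/q}.
\]

\subsection{Proof of Lemma~\ref{lem:key}} \label{app:lemma}

The event $A \eqdef \{\norm{G} > \tau\}$ has probability $h$. On $A$ we have $\norm{G - g} = \norm{G} - \tau$, and outside $A$ we have $g = G$. Hence
\begin{equation} \label{eq:identity}
    \tau \II_A + \norm{G - g} = \norm{G} \II_A \leq a \II_A + \norm{G - \nabla f(x)} \II_A.
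\end{equation}
By \eqref{eq:holder}, the last term has mean at most $\sigma_q h^{1-1/q} = hs$. Take expectations and divide by $h$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (QC-SGD)} \label{app:main}

Condition on $x^t = x$. Lemma~\ref{lem:key} gives $\EE\norm{G - g} \leq h(a+s)$ and $\norm{g} \leq \tau \leq a + s$. We apply smoothness together with $\EE G = \nabla f(x)$, then these two bounds, and then \eqref{eq:young}:
\begin{align}
    \frac{2}{\gamma_t} \br{\EE f(x - \gamma_t g) - f(x)}
    &\leq -2a^2 + 2\, \EE\inner{\nabla f(x)}{G - g} + L\gamma_t \EE\sqn{g} \notag \\
    &\leq -2a^2 + 2ha(a+s) + L\gamma_t (a+s)^2 \notag \\
    &\leq -\br{2p - \beta - 2L\gamma_t} a^2 + \br{2L\gamma_t + \beta^{-1}h^2} s^2. \label{eq:descent}
\end{align}
By \eqref{eq:step}, $2p - \beta - 2L\gamma_t \geq c$. Multiply by $\gamma_t$ and take full expectations, which are finite by induction on $t$ because $f \geq f^{\inf}$:
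\[
    c\gamma_t \EE\sqn{\nabla f(x^t)} \leq 2\br{\EE f(x^t) - \EE f(x^{t+1})} + \sigma_q^2 \gamma_t h^{-2/q} \br{2L\gamma_t + \beta^{-1}h^2}.
\]
The differences telescope to at most $2F^0$, so the sum over $t < T$, divided by $\Gamma_T$, is \eqref{eq:main}. \qed

\subsection{Quantiles of distributions with atoms} \label{app:atoms}

Instead of \eqref{eq:quantile}, suppose only that $\Prob(\norm{G} > \tau) \leq h \leq \Prob(\norm{G} \geq \tau)$. Choose $\theta \in [0,1]$ so that $w \eqdef \II_{\{\norm{G} > \tau\}} + \theta\, \II_{\{\norm{G} = \tau\}}$ has mean $h$. Then \eqref{eq:identity} holds with $w$ in place of $\II_A$. Since $w^{q/(q-1)} \leq w$, H\"older's inequality still gives $\EE\left[\norm{G - \nabla f(x)} w\right] \leq hs$. Thus Lemma~\ref{lem:key} holds unchanged, and so does everything derived from it.

\subsection{Proof of Corollary~\ref{cor:sharp}}

Put $Y \eqdef \norm{G - \nabla f(x)}$. By the triangle inequality and Lemma~\ref{lem:key},
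\[
    \norm{g} = \min\{\norm{G}, \tau\} \leq a + \min\{Y, s\}.
\]
As $q \leq 2$, we have $\min\{Y, s\}^2 \leq s^{2-q} Y^q$. Also $\EE Y^q \leq \sigma_q^q = hs^q$. Therefore $\EE\sqn{g} \leq 2a^2 + 2hs^2$. Using this bound on $\EE\sqn{g}$ in \eqref{eq:descent} proves the first claim.

For the second claim take $\beta = c = 1/4$. Since $h \leq 1/2$, we have $2L\gamma_t = h \leq 1/2 \leq 2p - \beta - c$, so \eqref{eq:step} holds. The first claim gives
\[
    \frac{1}{4T} \sum_{t=0}^{T-1} \EE\sqn{\nabla f(x^t)} \leq \frac{4LF^0}{hT} + 5\sigma_q^2 h^{2-2/q}.
\]
Substituting the value of $h$ gives \eqref{eq:rate}. \qed

\subsection{Proof of Corollary~\ref{cor:bias}}

Put $b \eqdef \EE\norm{G - g}$. Then $a = \norm{\EE G} \leq \tau + b$, so Lemma~\ref{lem:key} gives $b \leq h(a - \tau) + hs \leq hb + hs$. Hence $\norm{\EE g - \nabla f(x)} \leq b \leq hs/p$. \qed

\subsection{Proof of Theorem~\ref{thm:dp} (DP-QC-SGD)} \label{app:dp}

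Condition on $x^t = x$, and let $\tilde{g}$ be the vector multiplying $\gamma_t$ in \eqref{eq:dp_alg}. Its mean is $m \eqdef \EE g$. By independence,
\[
    \EE\sqn{\tilde{g}} = \sqn{m} + \frac{1}{B} \EE\sqn{g - m} + d \sdp^2 \tau^2 \leq \sqn{m} + \fS_d \tau^2.
\]
We apply smoothness with $L\gamma_t \leq 1$, followed by Corollary~\ref{cor:bias} and $\tau^2 \leq (a+s)^2 \leq 2a^2 + 2s^2$:
\begin{align*}
    \frac{2}{\gamma_t} \br{\EE f(x - \gamma_t \tilde{g}) - f(x)}
    &\leq -2\inner{\nabla f(x)}{m} + \sqn{m} + L\gamma_t \fS_d \tau^2 \\
    &= -a^2 + \sqn{m - \nabla f(x)} + L\gamma_t \fS_d \tau^2 \\
    &\leq -\br{1 - 2L\gamma_t\fS_d} a^2 + \br{2L\gamma_t\fS_d + h^2/p^2} s^2.
\end{align*}
By \eqref{eq:dp_step}, $1 - 2L\gamma_t\fS_d \geq \kappa$. Summing as in Appendix~\ref{app:main} gives \eqref{eq:dp}. \qed

\paragraph{The corrected form of \eqref{eq:dp_printed}.}
Put $k \eqdef \beta/2 + c$, and suppose that $0 < \gamma_t \leq 1/L$ and $2L\gamma_t\fS_d \leq p - k$. Then $\kappa \eqdef k/p$ lies in $(0,1)$ and $1 - \kappa \geq p - k$, so \eqref{eq:dp_step} holds. Multiply \eqref{eq:dp} by $c/\kappa \leq 1$. Since $k^2 \geq 2\beta c$, the factor $1/p^2$ becomes
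\[
    \frac{c}{\kappa p^2} = \frac{c}{kp} \leq \frac{c}{k^2} \leq \frac{1}{2\beta}.
\]
This yields \eqref{eq:dp_printed} with $\fS_d$ in place of $\fS$ and $2F^0$ in place of $F^0$.

\end{document}
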